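\documentclass[conference,onecolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Example}{Example}[section]
\DeclareMathOperator{\tr}{tr}
\newcommand{\CS}{C_{\mathrm S}}
\newcommand{\JGK}{J_{\mathrm{GK}}}
\newcommand{\Hmin}{H_{\min}}
\newcommand{\Ex}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Multiterminal Secret Key Agreement from Quantum Sources:\\ A Linear Bound on the Gain from Discussion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several users hold $n$ independent copies of a finite-dimensional quantum state and want a common secret key. Without discussion, they can make local measurements whose outcomes always agree and hash the result. We show that $c$ bits or qubits of interactive discussion add at most $O(c+\log(2/\delta))$ bits to the key length of this scheme, if the scheme is allowed an additional error $\delta$. The implied constant depends only on one copy of the users' state. It is independent of $n$, of the number of rounds, and of the finite-dimensional side information of the wiretapper and the helpers, which need not be memoryless. When the side information is memoryless too, the secrecy capacity at discussion rate $R$ exceeds a single-letter G\'acs--K\"orner quantity by $O(R)$, this bound has an exponential strong converse, and we determine the second-order key length for $c=o(\sqrt n)$.
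\end{abstract}

\section{Introduction}

In secret key agreement, users with correlated observations discuss in order to obtain a common key about which a wiretapper knows almost nothing. The two-user problem is due to \cite{maurer,ac}, and the multiterminal problem with helpers to \cite{cn04}. We ask how much key a small amount of discussion can buy when the observations are quantum systems. Classical sources on finite alphabets are the special case of diagonal states.

For classical sources, the trade-off between key and discussion goes back to \cite{cn00}. Its slope at the origin was characterized for two users in \cite{lcv}, and the whole trade-off was found for hypergraphical sources in \cite{chan19}. Chan, Mukherjee, Kashyap and Zhou \cite{cmkz} proved, for hypergraphical and finite linear sources, that the secrecy capacity $\CS(0)$ at vanishing discussion rate is the G\'acs--K\"orner common information \cite{gk}. They conjectured the same for all finite sources. Chan, Mukherjee, Vippathalla and Zhou \cite{cmvz} proved the conjecture, and allowed helpers and a memoryless wiretapper. Theirs is the closest earlier result. It is a weak converse for the first-order rate, obtained from the double Markov inequality and a continuity argument.

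For quantum sources, common randomness has been studied with rate-limited one-way discussion in \cite{dw} and with several users in \cite{sw}. Hypercontractivity gives bounds that do not depend on the number of copies for particular two-user sources. These include correlated bits \cite{bm,gr} and, with one-way discussion, isotropic states \cite{dy} and erased EPR pairs \cite{bdoy}. See also \cite{kl} on hypercontractivity for noisy EPR pairs. A general quantum source presents a further obstacle. The classical converse shows that the key is nearly a function of the common part of the source. A quantum protocol can act coherently on the common part, and then the key and the common part have no joint distribution.

In this work, we prove a non-asymptotic converse for every finite-dimensional i.i.d.\ quantum source and any number of users. The key length exceeds the smooth min-entropy of one fixed common measurement by at most a term linear in the amount of discussion, plus a term that depends only on the source and the slack in the error. The discussion may be quantum, interactive and hidden from the wiretapper, and the side information may have memory. The capacity formulas of \cite{cmkz,cmvz} follow as special cases. In place of a joint distribution, the proof uses a random sample of the outcomes of the common measurement to approximate each branch of the protocol.

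\section{Problem formulation}

Let $V:=\{1,\dots,m\}$ be the set of users, with $m\ge2$. A \emph{source} is a state $\rho$ on a finite-dimensional space $Z_1\otimes\dots\otimes Z_m$. We restrict each $Z_i$ to the support of the marginal $\rho_i$, so that $\rho_i$ is invertible. At block length $n$, user $i$ holds $Z_i^n:=Z_i^{\otimes n}$. A wiretapper holds a finite-dimensional system $E$, and finitely many helpers may hold finite-dimensional systems of their own. The \emph{initial state} $\omega$ of all these systems is arbitrary, subject to
\begin{equation}
\omega_{Z_1^n\cdots Z_m^n}=\rho^{\otimes n}.\label{eq:init}
\end{equation}
Logarithms are binary. We write $\norm\cdot$ for the norm of a vector and $\norm\cdot_p$ for Schatten norms, and we omit identity factors in tensor products.

In a \emph{protocol}, the users and helpers perform local quantum operations with private randomness and memory of any size. They send finitely many messages in a fixed order. The $t$-th message is either a broadcast symbol from an alphabet of size $d_t$, or a quantum system of dimension $d_t$ sent to one party. The \emph{cost} is $\sum_t\log d_t$. At the end, user $i$ outputs $\mathsf K_i$ from a finite set $K$.

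Let $\omega_k$ be the unnormalized state of $E$ on the event $\mathsf K_1=\dots=\mathsf K_m=k$. The \emph{fidelity} of the protocol is
\begin{equation}
f:=\max_\sigma\frac1{\sqrt{|K|}}\sum_{k\in K}\norm{\sqrt\sigma\sqrt{\omega_k}}_1,\label{eq:f}
\end{equation}
where $\sigma$ ranges over states of $E$. Its \emph{error} $\sqrt{1-f^2}$ is the purified distance to the nearest common uniform key that is independent of $E$. Define
\[
\ell(c,\eps):=\sup\{\log|K| : \text{some protocol has cost at most $c$ and error at most $\eps$}\}.
\]
The wiretapper does not see the messages in \eqref{eq:f}. Showing her the broadcasts can only increase the error, and our achieving scheme sends no messages. Hence all our results also hold for public discussion.

We call the setting \emph{memoryless} if $\omega$ is the $n$-th tensor power of a fixed state. In that case $E$ denotes one copy of the wiretapper's system. The \emph{secrecy capacity} $\CS(R)$ is then the supremum of $\liminf_n\frac1n\log|K|$ over sequences of protocols with costs $c_n$ such that
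\begin{equation}
\limsup_{n\to\infty}\frac{c_n}n\le R,\qquad \Pr(\mathsf K_1=\dots=\mathsf K_m)\to1,\qquad \log|K|-H(\mathsf K_1|E^n)=o(n).\label{eq:weak}
\end{equation}
This is weak secrecy, as in \cite{cmkz,cmvz}.

\section{Preliminaries}

The counterpart of a common function is the following.

\begin{Definition}
A \emph{common measurement} $\mathsf X$ of a set of at least two users consists of projective measurements $(\Pi_{i,x})_{x\in X}$ on their spaces $Z_i$, with nonzero projectors, whose outcomes agree with probability one. It is \emph{trivial} if $|X|=1$.
\end{Definition}

Equivalently, $\Pi_{i,x}\psi=\Pi_{j,x}\psi$ for a purification $\psi$ of $\rho$ and all users $i,j$ in the set. Taking a partial trace shows that $\Pi_{i,x}$ commutes with $\rho_i$. Our sets always contain user $1$, and we write
\[
\Pi_x:=\Pi_{1,x},\qquad p(x):=\tr\rho\Pi_x,\qquad \rho^x:=\Pi_x\rho\Pi_x/p(x).
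\]
For a user $i$ in the set, $\rho_i^x=\Pi_{i,x}\rho_i/p(x)$ is invertible on the range of $\Pi_{i,x}$, which we call \emph{block} $x$. For $x\in X^n$, the same symbols denote the corresponding products. For $S\subseteq X^n$, put $\Pi_S:=\sum_{x\in S}\Pi_x$.

Measuring $\mathsf X$ on every copy gives a classical--quantum state $\omega_{\mathsf X^nE}$. Its smooth min-entropy $\Hmin^\eps(\mathsf X^n|E)$ is the largest $h$ for which there are an operator $\tau\ge0$ and a state $\sigma$ of $E$ with
\begin{equation}
\tr\tau\le1,\qquad \tau\le2^{-h}\,1\otimes\sigma,\qquad \norm{\sqrt\tau\sqrt{\omega_{\mathsf X^nE}}}_1\ge\sqrt{1-\eps^2}.\label{eq:hmin}
\end{equation}
Hashing $\mathsf X^n$ needs no discussion, and its performance is known.

\begin{Proposition}[Tomamichel and Hayashi \cite{th}]\label{pro:hash}
For any common measurement $\mathsf X$ of $V$ and $0<\delta\le\eps<1$,
\begin{equation}
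\ell(0,\eps)\ge\Hmin^{\eps-\delta}(\mathsf X^n|E)-4\log(1/\delta)-3.\label{eq:hash}
\end{equation}
In the memoryless setting, for fixed $\eps\in(0,1)$ and $\eps_n=\eps+O(1/n)$,
\begin{equation}
\Hmin^{\eps_n}(\mathsf X^n|E^n)=nH(\mathsf X|E)+\sqrt{n\operatorname{Var}(\mathsf X|E)}\,\Phi^{-1}(\eps^2)+O(\log n).\label{eq:aep}
\end{equation}
Here $\Phi$ is the standard normal distribution function and $\operatorname{Var}(\mathsf X|E):=\tr\omega_{\mathsf XE}(\log\omega_E-\log\omega_{\mathsf XE})^2-H(\mathsf X|E)^2$.
\end{Proposition}

The hash function in \cite{th} is random. It can be fixed, since the fidelity with a random seed is at most the fidelity with the best seed.

We next specify the measurement to be used. A common measurement of a two-user state is \emph{maximal} if no conditional state, regarded as a state on its blocks, has a nontrivial common measurement. Repeated refinement produces one. Each refinement is a linear problem: if Hermitian operators $h_1$ on $Z_1$ and $h_2$ on $Z_2$ satisfy
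\begin{equation}
h_1\psi=h_2\psi,\label{eq:linear}
\end{equation}
then so do their powers, and therefore their spectral projectors form a common measurement. It is nontrivial unless $h_1$ is a scalar.

\begin{Definition}\label{def:G}
Let $\mathsf X_2$ be any maximal common measurement of $\rho_{12}$. For $j=3,\dots,m$, let $\mathsf X_j$ be a maximal common measurement of the two-user state
\begin{equation}
\hat\rho:=\sum_{y\in X_{j-1}}p(y)\proj y\otimes\rho_j^y.\label{eq:cq}
\end{equation}
Put $\mathsf G:=\mathsf X_m$.
\end{Definition}

If $(P\otimes1)\hat\rho=(1\otimes P')\hat\rho$, then $\langle y'|P|y\rangle\,p(y)\rho_j^y=0$ for $y'\ne y$, so $P$ is diagonal. Thus $\mathsf X_j$ is a function of $\mathsf X_{j-1}$ that user $j$ can determine with certainty. We regard it as a common measurement of users $1,\dots,j$. In particular, $\mathsf G$ is a common measurement of $V$ and a function of every $\mathsf X_j$. For a classical source, $\mathsf G$ is the maximum common function.

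\begin{Example}\label{eg:ghz}
Give each edge of a hypergraph on $V$ a GHZ state, with one qubit for each user in the edge. This is a coherent version of a hypergraphical source. Measuring the edges that contain both $1$ and $2$ in the computational basis leaves these two users in a product state, so this measurement can serve as $\mathsf X_2$. Then $\mathsf G$ consists of the bits on the edges that contain all of $V$.
\end{Example}

\begin{Example}\label{eg:w}
Let three users share $\psi=(\ket{100}+\ket{010}+\ket{001})/\sqrt3$. The component of \eqref{eq:linear} with third qubit $\ket1$ forces $h_1$ and $h_2$ to be diagonal, with the same eigenvalue on $\ket0$. The other component then forces them to be scalars. Hence $\mathsf G$ is trivial.
\end{Example}

\section{Main results}

Our main result is a converse to \eqref{eq:hash} that allows discussion.

\begin{Theorem}\label{thm:main}
For every finite-dimensional source $\rho$, with $\mathsf G$ as in Definition~\ref{def:G}, there is a finite constant $\kappa$ with the following property. For every $n$, every initial state satisfying \eqref{eq:init}, and all $c\ge0$, $\eps\ge0$ and $\delta>0$ with $\eps+\delta<1$,
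\begin{equation}
\ell(c,\eps)\le\Hmin^{\eps+\delta}(\mathsf G^n|E)+\kappa\Bigl(c+\log\frac2\delta\Bigr).\label{eq:main}
\end{equation}
\end{Theorem}

Together with \eqref{eq:hash}, this gives
\[
\ell(c,\eps)\le\ell(0,\eps+2\delta)+(\kappa+4)\Bigl(c+\log\frac2\delta\Bigr)\qquad\text{if }\eps+2\delta<1.
\]
Neither $\mathsf G$ nor $\kappa$ depends on the wiretapper. For instance, she may store the output of an arbitrary joint channel applied to the purifying systems of all $n$ copies.

If $\mathsf G$ is trivial, as in Example~\ref{eg:w}, the min-entropy in \eqref{eq:main} is at most $-\log(1-(\eps+\delta)^2)$. At any fixed error below one, the users then obtain only $O(c+1)$ key bits, however many copies they hold. In Example~\ref{eg:ghz} without side information, each edge that contains $V$ yields $n$ bits, and the remaining edges together add $O(c+1)$.

\begin{Theorem}\label{thm:iid}
In the memoryless setting, let $\JGK$ be the supremum of $H(\mathsf X|E)$ over the common measurements $\mathsf X$ of $V$, and let $\kappa$ be as in Theorem~\ref{thm:main}. Then $\JGK=H(\mathsf G|E)$, and the following hold.
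\begin{enumerate}
\item[(a)] $\JGK\le\CS(R)\le\JGK+\kappa R$ for all $R\ge0$. In particular, $\CS(0)=\JGK$.
\item[(b)] For fixed $R\ge0$ and $\eta>0$, protocols with cost at most $nR$ and $\log|K|\ge n(\JGK+\kappa R+\eta)$ have fidelity $2^{-\Omega(n)}$.
\item[(c)] For fixed $\eps\in(0,1)$, uniformly in $c\ge0$ as $n\to\infty$,
\[
\ell(c,\eps)=n\JGK+\sqrt{n\operatorname{Var}(\mathsf G|E)}\,\Phi^{-1}(\eps^2)+O(c+\log n).
\]
\end{enumerate}
\end{Theorem}

The case $R=0$ of (a) for classical sources is the capacity formula of \cite{cmvz}, which contains those of \cite{cmkz}. (The observations of untrusted helpers are copied into $E$.) By (c), discussion of cost $o(\sqrt n)$ does not change even the second-order term.

The linear growth in $c$ cannot be improved in general, even for public discussion.

\begin{Example}
Take the finite linear source of \cite{cmkz} in which three users observe $\mathsf A$, $\mathsf B$ and $\mathsf A\oplus\mathsf B$, for independent uniform bits $\mathsf A$ and $\mathsf B$. Its common function is trivial. From two copies, the users broadcast $\mathsf A_1$, $\mathsf B_2$ and $\mathsf A_1\oplus\mathsf B_1\oplus\mathsf A_2\oplus\mathsf B_2$, respectively. Each user can then compute $\mathsf A_2$, which is independent of the broadcasts. So $c$ public bits give $\lfloor c/3\rfloor$ perfect key bits once $n\ge2c/3$.
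\end{Example}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

Fix a purification $\Psi$ of the initial state. Call a vector \emph{filtered} if it has the form
\[
\xi=\sum_{g\in G^n}(\Pi_g\otimes O_g)\Psi,\qquad\text{where each $O_g$ is a contraction on $E$}.
\]
The next lemma says that a product of local operators acts on a filtered vector almost as a bounded operator acts on a sample of its blocks.

\begin{Lemma}\label{lem:sample}
There is $r>0$, depending only on $\rho$ and the choices in Definition~\ref{def:G}, such that the following holds for every $n$. Let $\xi$ be filtered, let $B_i$ be a contraction on $Z_i^n$ for each $i\in V$, and let $0<\gamma\le1/2$. Put
\begin{equation}
\beta(g):=\sum_i\tr\rho_i^gB_i^\dagger B_i,\qquad \beta:=\sum_gp(g)\beta(g).\label{eq:beta}
\end{equation}
Then there is a random pair $(S,C)$, taking finitely many values, of a set $S\subseteq G^n$ and an operator $C$ on the users' systems such that
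\begin{equation}
\norm C_\infty\le\gamma^{-r},\qquad \Pr(g\in S)\le\gamma^{-r}\beta(g)\ \text{ for all }g,\qquad \Ex\norm{B_1\cdots B_m\xi-C\Pi_S\xi}^2\le\gamma\beta.\label{eq:sample}
\end{equation}
\end{Lemma}

We first deduce the theorem. Take a protocol of cost at most $c$ and error at most $\eps$. Dilate its local operations to isometries and its final measurements to projective measurements $(\Lambda_{i,k})_{k\in K}$. Put $\Lambda_k:=\bigotimes_{i\in V}\Lambda_{i,k}$. A quantum message from $i$ to $j$ is the map $\sum_b\ket b_j\langle b|_i$. A broadcast by $i$ is $\sum_b\bigl(\bigotimes_j\ket b_j\bigr)\langle b|_i$, where the sender also keeps a copy that is never touched again. Expanding these sums, as in \cite{yao,kremer}, writes the isometry of the protocol as
\[
W=\sum_uW_u,\qquad W_u=\bigotimes_iW_{i,u},\qquad\norm{W_{i,u}}_\infty\le1.
\]
There are at most $2^c$ terms, and $i$ ranges over the users and helpers.

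Let $\sigma$ attain the maximum in \eqref{eq:f}. For a vector $v$ with marginal $v_E$ on $E$, put $N(v):=\norm{\sqrt\sigma\sqrt{v_E}}_1$. If $v$ is viewed as a matrix with rows indexed by $E$, then $N(v)=\norm{\sqrt\sigma\,v}_1$. So $N$ is a seminorm, $N(v)\le\norm v$, and $N(Cv)\le\norm C_\infty N(v)$ whenever $C$ acts outside $E$. The seminorm
\[
F(v):=|K|^{-1/2}\sum_kN(\Lambda_kWv)
\]
satisfies $F(\Psi)=f$, and $F(v)\le\norm v$ by the Cauchy--Schwarz inequality.

Let $\xi$ be filtered, and fix $u$ and $k$. By polar decomposition, $\Lambda_kW_u$ is a contraction acting outside $E$ times $B_1\cdots B_m$, where $B_i:=(W_{i,u}^\dagger\Lambda_{i,k}W_{i,u})^{1/2}$. Write $\beta_{u,k}(g)$ and $\beta_{u,k}$ for the quantities \eqref{eq:beta}. Lemma~\ref{lem:sample} gives
\[
N(\Lambda_kW_u\xi)\le\Ex N(C\Pi_S\xi)+\sqrt{\gamma\beta_{u,k}}\le\gamma^{-2r}\sum_g\beta_{u,k}(g)N(\Pi_g\xi)+\sqrt{\gamma\beta_{u,k}}.
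\]
Since $\sum_k\Lambda_{i,k}=1$, we have $\sum_k\beta_{u,k}(g)\le m$ and $\sum_k\beta_{u,k}\le m$. Summing over $k$ and $u$ yields
\[
F(\xi)\le\frac{2^cm\gamma^{-2r}}{\sqrt{|K|}}\sum_gN(\Pi_g\xi)+2^c\sqrt{m\gamma}.
\]
Choose
\begin{equation}
\gamma:=\frac{\delta^4}{m2^{2c+2}},\qquad h:=\log|K|-2\log\bigl(2^cm\gamma^{-2r}\bigr).\label{eq:h}
\end{equation}
Then $f\le\norm{\Psi-\xi}+F(\xi)$ shows that every filtered $\xi$ satisfies
\begin{equation}
f-\frac{\delta^2}2\le\norm{\Psi-\xi}+2^{-h/2}\sum_gN(\Pi_g\xi).\label{eq:split}
\end{equation}

We claim that \eqref{eq:split} holds for all vectors $\xi$. We use the standard formula $\norm{\sqrt a\sqrt b}_1=\frac12\inf_{Y>0}(\tr aY+\tr bY^{-1})$ for $a,b\ge0$ \cite[Chapter~3]{watrous}. It shows that the right side of \eqref{eq:split} is the infimum, over scalars $s>0$ and operators $Y_g>0$ on $E$, of
\[
\frac s2+\frac12\sum_g\Bigl(\frac1s\norm{\Pi_g\Psi-\Pi_g\xi}^2+\langle\Pi_g\xi,Y_g\Pi_g\xi\rangle+2^{-h}\tr\sigma Y_g^{-1}\Bigr).
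\]
For fixed $s$ and $Y_g$, this quadratic function of $\xi$ is minimized by $\Pi_g\xi=(1+sY_g)^{-1}\Pi_g\Psi$. That vector is filtered, which proves the claim.

The infimum over all $\xi$ of the right side of \eqref{eq:split} is a seminorm evaluated at $\Psi$. This seminorm is bounded both by $\norm\cdot$ and by $2^{-h/2}\sum_gN(\Pi_g\,\cdot)$. By the Hahn--Banach theorem, there is a vector $\phi$ with
\[
\langle\phi,\Psi\rangle\ge f-\frac{\delta^2}2,\qquad\norm\phi\le1,\qquad|\langle\phi,v\rangle|\le2^{-h/2}\sum_gN(\Pi_gv)\quad\text{for all }v.
\]
Apply the last inequality to $v=e\otimes w$, with $e\in E$ and $w$ in the range of $\Pi_g$. Here $N(v)=\norm{\sqrt\sigma e}\norm w$. Maximizing over unit vectors $w$ gives $\tau_g:=(\Pi_g\phi)_E\le2^{-h}\sigma$. The operator $\tau:=\sum_g\proj g\otimes\tau_g$ has trace at most one, and Uhlmann's theorem gives
\[
\norm{\sqrt\tau\sqrt{\omega_{\mathsf G^nE}}}_1\ge\sum_g|\langle\Pi_g\phi,\Pi_g\Psi\rangle|\ge\sqrt{1-\eps^2}-\frac{\delta^2}2\ge\sqrt{1-(\eps+\delta)^2}.
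\]
Thus $h\le\Hmin^{\eps+\delta}(\mathsf G^n|E)$ by \eqref{eq:hmin}. By \eqref{eq:h}, $\log|K|-h\le\kappa(c+\log(2/\delta))$ with $\kappa$ depending only on $m$ and $r$. This proves the theorem, given Lemma~\ref{lem:sample}.

\subsection{Proof of Lemma~\ref{lem:sample}}

We add one user at a time, treating the common part of the previous users as a single user. This induction follows the one for finite linear sources in \cite{cmkz}. Each step uses the following two-user statement.

\begin{Lemma}\label{lem:two}
Let $\rho$ be a two-user source with a maximal common measurement $\mathsf X$. Call a vector $\xi$ on $Z_1^n\otimes Z_2^n$ and any further system \emph{dominated} if, for every $x\in X^n$, the marginal of $\Pi_x\xi$ on $Z_1^n\otimes Z_2^n$ is at most $p(x)\rho^x$. Then the conclusion of Lemma~\ref{lem:sample}, with $m=2$ and $\mathsf X$ in place of $\mathsf G$, holds for every dominated $\xi$.
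\end{Lemma}

Assume Lemma~\ref{lem:two}, and let $\xi$ be filtered. We show by induction on $j$ that \eqref{eq:sample} holds for $B_1\cdots B_j\xi$, with $\mathsf X_j$ in place of $\mathsf G$, with $C$ acting on users $1,\dots,j$, and with some exponent $r_j$. Let $\beta_j(x)$ and $\beta_j$ denote the corresponding quantities \eqref{eq:beta}, with the sum taken over $i\le j$.

For every $j$ and $x\in X_j^n$, we have $\Pi_x\xi=O_g\Pi_x\Psi$, where $g$ is the value determined by $x$. A contraction on $E$ can only decrease the marginal on other systems. So $\xi$ is dominated for $\rho_{12}$ and $\mathsf X_2$, which settles $j=2$.

Let $j\ge3$. Take $(S,C)$ from the case $j-1$ with parameter $\gamma/4$, and put $L:=(\gamma/4)^{-r_{j-1}}$. The isometry
\[
U:=\sum_{y\in X_{j-1}^n}\ket y\otimes\Pi_y
\]
copies $y$ into a new register. The marginal of $U\xi$ on this register and $Z_j^n$ is block diagonal in $y$, since $Z_1^n$ is traced out. Its block $y$ is at most $p(y)\rho_j^y$. Hence $U\xi$ is dominated for the source \eqref{eq:cq} and $\mathsf X_j$.

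For each value of $(S,C)$, apply Lemma~\ref{lem:two} to $U\xi$, with the contractions $\sum_{y\in S}\proj y$ and $B_j$ and the parameter $\gamma':=\gamma/(4L^3)$. Let $r'$ be its exponent and $(S',C')$ the resulting pair. The quantity \eqref{eq:beta} in this application is
\[
\beta'(x)=\sum_{y\in S}p(y|x)+\tr\rho_j^xB_j^\dagger B_j.
\]
Since $\Pr(y\in S)\le L\beta_{j-1}(y)$ and $\sum_yp(y|x)\rho_i^y=\rho_i^x$, we have $\Ex\beta'(x)\le L\beta_j(x)$. Applying $U^\dagger$ to the approximation and averaging over $S$, we obtain
\[
\Pr(x\in S')\le(\gamma')^{-r'}L\beta_j(x),\qquad\Ex\norm{\Pi_SB_j\xi-U^\dagger C'U\Pi_{S'}\xi}^2\le\gamma'L\beta_j.
\]
Put $C'':=CU^\dagger C'U$, so that $\norm{C''}_\infty\le L(\gamma')^{-r'}$. The contraction $B_j$ commutes with $C$ and $\Pi_S$, and so
\[
\Ex\norm{B_1\cdots B_j\xi-C''\Pi_{S'}\xi}^2\le2\cdot\frac\gamma4\beta_{j-1}+2L^2\gamma'L\beta_j\le\gamma\beta_j.
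\]
Because $\gamma\le1/2$, we have $L(\gamma')^{-r'}\le\gamma^{-r_j}$ for a constant $r_j$. The pair $(S',C'')$ completes the induction.

To prove Lemma~\ref{lem:two}, we need a small-set expansion inequality for the conditional states. For a two-user state $\varrho$ and an operator $a$ of user $i$, write
\[
\tilde a:=\varrho_i^{1/4}a\varrho_i^{1/4}.
\]
The Cauchy--Schwarz inequality gives
\begin{equation}
\norm{\tilde a}_2^2=\tr a\varrho_i^{1/2}a\varrho_i^{1/2}\le\tr\varrho_ia^2\qquad\text{for Hermitian }a.\label{eq:kms}
\end{equation}

\begin{Lemma}\label{lem:sse}
Fix a finite list of two-user sources, none of which has a nontrivial common measurement. There is $\theta\in(0,1]$ such that, for every tensor product $\varrho$ of members of the list and all local operators $a,b\ge0$,
\[
\tr\varrho(a\otimes b)\le\norm{\tilde a}_2\norm{\tilde b}_2.
\]
If, in addition, $\tilde a=P\tilde a$ for a projector $P$ with $\tr\varrho_1P\le\eta$, where $0<\eta\le1$, then the right side can be multiplied by $2\eta^\theta$. The same holds with the users exchanged.
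\end{Lemma}

We prove this in the next subsection.

\begin{proof}[Proof of Lemma~\ref{lem:two}]
Take $\theta$ from Lemma~\ref{lem:sse} for the list $(\rho^x)_{x\in X}$, and let $\eta\in(0,1)$ be a parameter. Tildes in this proof refer to $\rho^{\otimes n}$. Write $\xi_x:=\Pi_x\xi$. By domination, $\xi_x$ lies in block $x$ for both users.

\emph{Step 1: an inequality that allows coherence between blocks.} We claim that arbitrary operators $a$ on $Z_1^n$ and $b$ on $Z_2^n$ satisfy
\begin{equation}
|\langle\xi,(a\otimes b)\xi\rangle|\le\norm{\tilde a}_2\norm{\tilde b}_2.\label{eq:bil}
\end{equation}
Moreover, if $\tilde a=P\tilde a$ for a block-diagonal projector $P$ with $\tr\rho_1^xP\le\eta^{1/4}$ for all $x$, then
\begin{equation}
|\langle\xi,(a\otimes b)\xi\rangle|\le\sqrt2\,\eta^{\theta/8}\norm{\tilde a}_2\norm{\tilde b}_2.\label{eq:bil2}
\end{equation}

Put $a_{xy}:=\Pi_{1,x}a\Pi_{1,y}$ and $b_{xy}:=\Pi_{2,x}b\Pi_{2,y}$. The inner product equals $\sum_{x,y}\langle\xi_x,(a_{xy}\otimes b_{xy})\xi_y\rangle$. Fix $x,y$, write $D:=\rho_1^{\otimes n}$, and take a polar decomposition $\tilde a_{xy}=w|\tilde a_{xy}|$. Then $a_{xy}=a_Ia_{II}^\dagger$, where
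\[
a_I:=D^{-1/4}w|\tilde a_{xy}|^{1/2},\qquad a_{II}:=D^{-1/4}|\tilde a_{xy}|^{1/2}.
\]
The positive operators $a_Ia_I^\dagger$ and $a_{II}a_{II}^\dagger$ are supported on blocks $x$ and $y$. Their tildes are $|\tilde a_{xy}^\dagger|$ and $|\tilde a_{xy}|$, both of Hilbert--Schmidt norm $\norm{\tilde a_{xy}}_2$. Factor $b_{xy}$ in the same way. By the Cauchy--Schwarz inequality and domination,
\[
|\langle\xi_x,(a_{xy}\otimes b_{xy})\xi_y\rangle|^2\le\Bigl[p(x)\tr\rho^x(a_Ia_I^\dagger\otimes b_Ib_I^\dagger)\Bigr]\Bigl[p(y)\tr\rho^y(a_{II}a_{II}^\dagger\otimes b_{II}b_{II}^\dagger)\Bigr].
\]
On block $x$ we have $\rho_i^{\otimes n}=p(x)\rho_i^x$, so a tilde for $\rho^{\otimes n}$ is $\sqrt{p(x)}$ times the tilde for $\rho^x$. Lemma~\ref{lem:sse} therefore bounds each bracket by $\norm{\tilde a_{xy}}_2\norm{\tilde b_{xy}}_2$. If $\tilde a=P\tilde a$, then $|\tilde a_{xy}^\dagger|$ is supported in the range of $P\Pi_x$, and the first bracket gains the factor $2\eta^{\theta/4}$. Take square roots and sum over $x,y$ with the Cauchy--Schwarz inequality to get \eqref{eq:bil} and \eqref{eq:bil2}.

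\emph{Step 2: removing large eigenvalues.} Put $M_i:=B_i^\dagger B_i$. Let $Q_{i,x}$ be the spectral projector of $\Pi_{i,x}M_i\Pi_{i,x}$ for eigenvalues greater than $\beta(x)/\eta$. Define
\[
Q_i:=\sum_xQ_{i,x},\qquad\bar B_i:=B_i(1-Q_i),\qquad v:=\bar B_1\bar B_2\xi.
\]
Markov's inequality gives $\tr\rho_i^xQ_i\le\eta$. (If $\beta(x)=0$, then $\Pi_{i,x}M_i\Pi_{i,x}=0$.) The diagonal blocks of $Q_iM_iQ_i$ and of $\bar B_i^\dagger\bar B_i$ are at most those of $M_i$. So both operators have expectation at most $\beta(x)$ in $\rho_i^x$, and at most $\beta$ in $\rho_i^{\otimes n}$.

Put $M:=Q_1M_1Q_1$. We claim that
\begin{equation}
\langle\xi,(M\otimes M')\xi\rangle\le3\eta^{\theta/8}\beta\qquad\text{whenever }0\le M'\le1\text{ and }\tr\rho_2^{\otimes n}M'\le\beta.\label{eq:large}
\end{equation}
Since $Q_1$ need not commute with $D$, it cannot serve as $P$ in \eqref{eq:bil2}. Instead, put $J:=(Q_1DQ_1)^{1/2}$, with negative powers taken on the range of $Q_1$, and let
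\[
Y:=D^{1/4}J^{-1}D^{1/4}.
\]
This operator is positive semidefinite and block diagonal. We have $(D^{1/2}J^{-1})^\dagger(D^{1/2}J^{-1})=Q_1$, and $\rho_1^x$ commutes with $D$. Hence
\[
\tr\rho_1^xY=\tr\rho_1^xD^{1/2}J^{-1}\le(\tr\rho_1^xQ_1)^{1/2}\le\eta^{1/2}.
\]
Let $P$ be the spectral projector of $Y$ for eigenvalues greater than $\eta^{1/4}$. Then $P$ is block diagonal, $\tr\rho_1^xP\le\eta^{1/4}$, and $\norm{(1-P)D^{1/4}J^{-1/2}}_\infty^2\le\eta^{1/4}$. Using $M=J^{-1/2}J^{1/2}M$, we get
\[
\norm{(1-P)\tilde M}_2^2\le\eta^{1/4}\tr JMD^{1/2}M\le\eta^{1/4}\norm{JM}_2\norm{D^{1/2}M}_2=\eta^{1/4}\tr DM^2\le\eta^{1/4}\beta.
\]
Also $\norm{\tilde M}_2^2\le\beta$ and $\norm{\tilde M'}_2^2\le\beta$ by \eqref{eq:kms}. Split $M$ into the two operators whose tildes are $P\tilde M$ and $(1-P)\tilde M$. Applying \eqref{eq:bil2} to the first and \eqref{eq:bil} to the second bounds the left side of \eqref{eq:large} by $(\sqrt2\eta^{\theta/8}+\eta^{1/8})\beta$. This proves the claim.

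Now $B_1B_2-\bar B_1\bar B_2=(B_1Q_1)B_2+\bar B_1(B_2Q_2)$. Apply \eqref{eq:large} to the first term, and its version with the users exchanged to the second. This gives
\begin{equation}
\norm{B_1B_2\xi-v}^2\le12\eta^{\theta/8}\beta.\label{eq:err1}
\end{equation}

\emph{Step 3: sampling.} We use a form of Maurey's empirical method \cite{pisier}. Put
\[
A_x:=\bar B_1\Pi_{1,x}\otimes\bar B_2\Pi_{2,x},\qquad\pi_x:=\min\{1,\beta(x)/\eta^2\}.
\]
Then $v=\sum_xA_x\xi$. By the choice of $Q_i$ and domination,
\begin{equation}
\norm{\bar B_i\Pi_{i,x}}_\infty^2\le\min\{1,\beta(x)/\eta\}\le\pi_x,\qquad\norm{A_x\xi}^2\le p(x)\beta(x)^2/\eta.\label{eq:small}
\end{equation}
In particular, $A_x=0$ if $\pi_x=0$, and we omit such $x$. Include each $x$ in $S$ independently with probability $\pi_x$, and put $C_0:=\sum_{x\in S}A_x/\pi_x$. Then $C_0=C_0\Pi_S$ and $\Ex C_0\xi=v$. By independence and \eqref{eq:small},
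\[
\Ex\norm{v-C_0\xi}^2=\sum_{x:\,\pi_x<1}\Bigl(\frac1{\pi_x}-1\Bigr)\norm{A_x\xi}^2\le\eta\beta.
\]
Since $A_xA_y^\dagger=0$ for $x\ne y$, \eqref{eq:small} also gives
\[
\Ex C_0C_0^\dagger=\sum_x\frac{A_xA_x^\dagger}{\pi_x}\le\sum_x\bar B_1\Pi_{1,x}\bar B_1^\dagger\otimes1\le1.
\]
Let $\Theta$ be the spectral projector of $C_0C_0^\dagger$ for eigenvalues greater than $1/\eta$, and put $C:=(1-\Theta)C_0$. Then $\norm C_\infty\le\eta^{-1/2}$ and $\Ex\Theta\le\eta$. The vector $v$ is not random, and $\norm v^2\le\beta$ by \eqref{eq:bil} and \eqref{eq:kms}. Therefore
\[
\Ex\norm{v-C\Pi_S\xi}^2=\Ex\norm{\Theta v}^2+\Ex\norm{(1-\Theta)(v-C_0\xi)}^2\le2\eta\beta.
\]
With \eqref{eq:err1}, we obtain $\Ex\norm{B_1B_2\xi-C\Pi_S\xi}^2\le28\eta^{\theta/8}\beta$. Choose $\eta:=(\gamma/28)^{8/\theta}$. Since $28\le\gamma^{-5}$, all three bounds in \eqref{eq:sample} hold with $r:=96/\theta$.
\end{proof}

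\subsection{Proof of Lemma~\ref{lem:sse}}

The classical versions of this lemma are due to \cite{wit,ag}, and related quantum hypercontractive inequalities appear in \cite{bdr}. We give a direct proof. It uses the geometric-mean maximal correlation studied in \cite{gt}, a variant of the one in \cite{beigi}.

Give the operators of each user the inner product $(a,a'):=\tr\tilde a^\dagger\tilde a'$. Note that $(1,a)=\tr\varrho_ia$. Define
\[
Ta:=\varrho_2^{-1/2}\tr_1[(a\otimes1)\varrho]\,\varrho_2^{-1/2},\qquad\text{so that}\qquad(b^\dagger,Ta)=\tr\varrho(a\otimes b).
\]
Both $T$ and its adjoint map $1$ to $1$.

\emph{Step 1: one copy.} Let $\varrho$ be a member of the list, with purification $\psi$, and let $a,b$ be arbitrary operators with $\norm{\tilde a}_2=\norm{\tilde b}_2=1$. We show that $|\tr\varrho(a\otimes b)|\le1$, with equality only if $a$ is a scalar. For complex $z$, write
\[
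a(z):=\varrho_1^za\varrho_1^{-z}=\sum_\lambda\lambda^za_\lambda,\qquad b(z):=\varrho_2^{-z}b\varrho_2^z=\sum_\lambda\lambda^{-z}b_\lambda.
\]
The sums are over finitely many $\lambda>0$, and $\varrho_1a_\lambda\varrho_1^{-1}=\lambda a_\lambda$. The function $\varphi(z):=\langle\psi,a(z)b(z)\psi\rangle$ is entire and bounded on the strip $|\operatorname{Re}z|\le1/4$. On the line $\operatorname{Re}z=1/4$, it is the inner product of the unit vectors $b(z)^\dagger\psi$ and $a(z)\psi$. On the line $\operatorname{Re}z=-1/4$, it is the inner product of the unit vectors $a(z)^\dagger\psi$ and $b(z)\psi$. The three-lines theorem gives $|\varphi|\le1$ on the strip.

Suppose that $|\varphi(0)|=1$, and change the phase of $b$ so that $\varphi(0)=1$. The maximum principle gives $\varphi\equiv1$. So the two unit vectors coincide on each boundary line. Comparing frequencies in $\operatorname{Im}z$ yields
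\[
a_\lambda\psi=\lambda^{-1/2}b_\lambda^\dagger\psi,\qquad a_\lambda^\dagger\psi=\lambda^{1/2}b_\lambda\psi.
\]
It follows that $a_\lambda^\dagger a_\lambda\psi=b_\lambda^\dagger b_\lambda\psi$. This is an instance of \eqref{eq:linear}, so $a_\lambda^\dagger a_\lambda$ is a scalar. A nonzero $a_\lambda$ is thus invertible, and taking determinants in $\varrho_1a_\lambda\varrho_1^{-1}=\lambda a_\lambda$ gives $\lambda=1$. Hence $a=a_1$. The last display now shows that $a+a^\dagger$ and $\mathrm i(a-a^\dagger)$ each satisfy \eqref{eq:linear} with a Hermitian partner. So $a$ is a scalar.

By compactness and the finiteness of the list, there is $\mu\in(0,1)$ such that, for every member, $T$ has norm at most $\mu$ on the orthogonal complement of $1$.

\emph{Step 2: products.} For each member, choose an orthonormal basis $e_0=1,e_1,e_2,\dots$ of Hermitian operators for user $1$. Each $e_l$ with $l\ne0$ has mean zero. Let $q\ge1$ bound the sizes of these bases and the operator norms of their elements. For a product $\varrho$, expand $a=\sum_\alpha\hat a_\alpha e_\alpha$ in the product basis. The coefficients are real. The \emph{support} of $\alpha$ is $\{t:\alpha_t\ne0\}$. For an integer $d\ge0$, let $a'$ be the part of $a$ with supports of size at most $d$.

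The map $T$ of the product is the tensor product of the single-copy maps. So $T^*T$ preserves the span of the $e_\alpha$ with a given support $I$, and has norm at most $\mu^{2|I|}$ there. This gives the first inequality of the lemma, and also
\begin{equation}
\tr\varrho(a\otimes b)\le\bigl(\norm{\tilde a'}_2+\mu^{d+1}\norm{\tilde a}_2\bigr)\norm{\tilde b}_2.\label{eq:degree}
\end{equation}

We bound the fourth moment of $a'$ by that of a classical polynomial. Let $s_t,s_t'$ be independent uniform signs, and put
\[
\zeta_t:=q(s_t+s_t'+s_ts_t'),\qquad\chi:=\sum_{|\operatorname{supp}\alpha|\le d}|\hat a_\alpha|\prod_{t\in\operatorname{supp}\alpha}\zeta_t.
\]
The first four moments of $\zeta_t$ are $0$, $3q^2$, $6q^3$ and $21q^4$. Expand $\tr\varrho_1(a')^4$ as a sum over four indices $\alpha$. A position $t$ at which exactly $l$ of them are nonzero contributes the factor $1$ if $l=0$, the factor $0$ if $l=1$, and a factor of modulus at most $q^l$ otherwise. In each case the modulus is at most $\Ex\zeta_t^l$. Hence $\tr\varrho_1(a')^4\le\Ex\chi^4$.

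At most $q^{|I|}$ indices have support $I$, so $\Ex\chi^2\le(3q^3)^d\norm{\tilde a'}_2^2$. Bonami's lemma \cite[Chapter~9]{od} states that a real polynomial of degree at most $k$ in independent uniform signs has fourth moment at most $9^k$ times the square of its second moment. Since $\chi$ has degree at most $2d$,
\[
\bigl(\tr\varrho_1(a')^4\bigr)^{1/4}\le(6q^2)^d\norm{\tilde a'}_2.
\]
For Hermitian $y$, applying \eqref{eq:kms} to $y^2$ gives $\norm{y\varrho_1^{1/4}}_4^4\le\tr\varrho_1y^4$. By H\"older's inequality,
\[
\norm{P\tilde a'}_2\le\norm{P\varrho_1^{1/4}}_4\norm{a'\varrho_1^{1/4}}_4\le\eta^{1/4}(6q^2)^d\norm{\tilde a'}_2.
\]
Since $\tilde a=P\tilde a=\tilde aP$, we have $\norm{\tilde a'}_2^2=\tr\tilde aP\tilde a'\le\norm{\tilde a}_2\norm{P\tilde a'}_2$. Consequently
\[
\norm{\tilde a'}_2\le\eta^{1/4}(6q^2)^d\norm{\tilde a}_2.
\]
Substitute this into \eqref{eq:degree}, with
\[
d:=\Bigl\lfloor\frac{\log(1/\eta)}{8\log(6q^2)}\Bigr\rfloor,\qquad\theta:=\min\Bigl\{\frac18,\frac{\log(1/\mu)}{8\log(6q^2)}\Bigr\}.
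\]
Both $\eta^{1/4}(6q^2)^d$ and $\mu^{d+1}$ are at most $\eta^\theta$, which gives the factor $2\eta^\theta$. Finally, repeat the argument with the users exchanged and take the smaller $\theta$. This proves Lemma~\ref{lem:sse} and completes the proof of Theorem~\ref{thm:main}.

\subsection{Proof of Theorem~\ref{thm:iid}}

We first argue with $J_0:=H(\mathsf G|E)$ in place of $\JGK$. Part (c) follows from \eqref{eq:hash}, \eqref{eq:main} and \eqref{eq:aep}, with $\delta=1/n$.

For (b), suppose $f>0$. Apply Theorem~\ref{thm:main} with $\eps=\sqrt{1-f^2}$ and $\delta=f^2/4$, noting that $\eps+\delta\le1-f^2/4$. We obtain $\tau\le2^{-h}1\otimes\sigma$ with $\tr\tau\le1$ and
\[
\norm{\sqrt\tau\sqrt{\omega_{\mathsf GE}^{\otimes n}}}_1\ge f/2,\qquad h\ge n(J_0+\eta)-\kappa\log(8/f^2).
\]
If $\kappa\log(8/f^2)>n\eta/2$, then $f$ is already exponentially small. So assume $h\ge n(J_0+\eta/2)$.

Let $\Gamma$ be the spectral projector of $\omega_{\mathsf GE}^{\otimes n}$ for eigenvalues at least $2^{-n(H(\mathsf GE)+\eta/8)}$. Let $\Gamma'$ be that of $\omega_E^{\otimes n}$ for eigenvalues at most $2^{-n(H(E)-\eta/8)}$. The test $\Delta:=\Gamma'\Gamma\Gamma'$ satisfies
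\[
\tr_{\mathsf G^n}\Delta\le2^{n(H(\mathsf GE)+\eta/8)}\,\Gamma'\omega_E^{\otimes n}\Gamma'\le2^{n(J_0+\eta/4)},
\]
so $\tr\tau\Delta\le2^{-n\eta/4}$. For a purification $v$ of $\omega_{\mathsf GE}^{\otimes n}$, Hoeffding's inequality gives
\[
\norm{v-\Gamma\Gamma'v}\le\norm{(1-\Gamma)v}+\norm{(1-\Gamma')v}\le2^{-\Omega(n)}.
\]
Hence $\tr\omega_{\mathsf GE}^{\otimes n}(1-\Delta)\le2^{-\Omega(n)}$. Fidelity does not decrease under the measurement $(\Delta,1-\Delta)$, and so
\[
f/2\le\sqrt{\tr\tau\Delta}+\sqrt{\tr\omega_{\mathsf GE}^{\otimes n}(1-\Delta)}\le2^{-\Omega(n)}.
\]

For (a), take protocols satisfying \eqref{eq:weak}. Let $s$ be the probability of agreement, and put $\bar\omega:=s^{-1}\sum_k\proj k\otimes\omega_k$. Conditioning on whether the users agree gives
\[
H(\mathsf K_1|E^n)\le1+sH(\mathsf K_1|E^n)_{\bar\omega}+(1-s)\log|K|.
\]
The difference $\log|K|-H(\mathsf K_1|E^n)_{\bar\omega}$ is the relative entropy of $\bar\omega$ with respect to $|K|^{-1}1\otimes\bar\omega_{E^n}$. Relative entropy is at least $-2$ times the logarithm of the fidelity, so this difference is at least $\log(s/f^2)$. Therefore
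\[
\log|K|-H(\mathsf K_1|E^n)\ge s\log(s/f^2)-1,
\]
and \eqref{eq:weak} forces $f\ge2^{-o(n)}$. Part (b), applied at rates decreasing to $R$, gives $\CS(R)\le J_0+\kappa R$.

In the other direction, Proposition~\ref{pro:hash} gives keys of rate $H(\mathsf X|E)$ with no discussion and vanishing error, for any common measurement $\mathsf X$ of $V$. These keys satisfy \eqref{eq:weak} by the Alicki--Fannes continuity bound. Thus $H(\mathsf X|E)\le\CS(0)\le J_0$ for every $\mathsf X$. Since $\mathsf G$ is itself a common measurement, $\JGK=J_0$, and the theorem follows.

\section{Extensions to more general sources}

The proof of Theorem~\ref{thm:main} uses the independence of the users' copies, but not that the copies are identical. Its constants come only from $m$ and from the finite lists of conditional states to which Lemma~\ref{lem:sse} is applied. The same proof therefore applies when $\rho^{\otimes n}$ is replaced by any product of $n$ sources from a fixed finite family. In that case $\mathsf G^n$ measures each factor according to Definition~\ref{def:G}, and $\kappa$ depends only on the family.

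No single $\kappa$ works for all sources, even for pairs of bits. Two uniform bits that differ with probability $p\in(0,1/2)$ have a trivial common function. Slepian--Wolf coding followed by hashing gives them key rate $1-h_2(p)$ at discussion rate $h_2(p)$, where $h_2$ is the binary entropy. The ratio of these rates is unbounded as $p\to0$.

We have not tried to optimize $\kappa$, and the argument does not identify the exact slope of $\CS(R)$ at the origin. It also does not cover users with infinite-dimensional systems, for which the bounds $\mu<1$ and $q<\infty$ in the proof of Lemma~\ref{lem:sse} may fail.

\end{document}
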